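\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Perf}{\mathcal{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\Hs}{H_{\mathrm{skel}}}
\newcommand{\He}{H_{\mathrm{edge}}}
\newcommand{\Hc}{H_{\mathrm{coll}}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\title{Minimax Learning of Linear Gaussian Polytree Models\\ under Arbitrary Intervention Designs}
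\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much data a given experimental design must provide for the interventional equivalence class of a linear Gaussian polytree to be learnable. The design may contain any number of experiments, with arbitrary known targets and as few as three observations each, and interventions may be perfect. We give an explicit function $H$ of the design and the signal strengths such that the minimax probability of error on $p$ nodes is at most $pe^{-H/C}$ and, under an ordering condition on the signal strengths, at least $\frac14e^{-CH}$, for a universal constant $C$. The upper bound is attained by a local procedure with nearly quadratic cost in $p$, which also learns polyforests. For the skeleton, our necessary and sufficient conditions match for all signal strengths. Earlier guarantees for interventional polytrees required a fixed number of experiments, and covered edge orientations only in fixed dimension.
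\end{abstract}

\section{Introduction}

Perturbation studies often spread their observations over many small experiments. No single experiment then reveals the causal graph, and the data cannot simply be pooled, because an intervention may remove an edge or reverse the sign of its coefficient. Tramontano, Waldmann, Drton and Duarte \cite{TWDD} proposed a scalable way to combine experiments when the graph is a polytree. They proved that it recovers the skeleton on $p$ nodes from $n$ observations when $\log p=o(n)$. This result assumes that the number of experiments is fixed, that each receives a fixed share of the data, and that every edge is present in every experiment, which excludes perfect interventions. They proved consistency of the edge orientations for fixed $p$ and left a finite-sample analysis open.

In this article we remove these restrictions and find the optimal condition for recovering the whole interventional equivalence class. To every design we attach three explicit numbers, which measure the information it carries on the skeleton, on single edge orientations, and on colliders. Theorem~\ref{thm.main} shows that error probability $\delta$ is attainable once their minimum $H$ exceeds a constant times $\log(p/\delta)$. For $\delta\le\min(1/p,1/8)$, and under an ordering condition on the signal strengths, it also shows that this is necessary. The two bounds match for each individual design. For the skeleton, Theorem~\ref{thm.skel} gives matching bounds for all signal strengths and all $\delta\le1/8$.

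The procedure that attains these bounds looks at no more than three variables at a time. It multiplies independent estimates of signs, chosen so that the unknown sign changes caused by the interventions cancel. A new procedure is needed, since every method that aggregates absolute correlations, as in \cite{TWDD}, is suboptimal by an unbounded factor on some designs (Proposition~\ref{prop.blind}).

\section{Related work}

Learning a polytree from one observational sample goes back to Rebane and Pearl \cite{RP}, who built on the algorithm of Chow and Liu \cite{CL}. Suppose that the absolute edge correlations lie in $[a,b]$. Lou, Hu and Li \cite{LHL} showed that order $\log p/(a^2(1-b)^2)$ observations suffice for the skeleton and, for fixed $b$, that order $\log p/a^4$ suffice for the equivalence class. They also proved lower bounds of orders $\log p/a^2$ and $\log p/a^4$. Wang et al.\ \cite{WGTAB} found the optimal rate under a strong faithfulness condition, and Gao, Wang and Aragam \cite{GWA} extended it to polyforests and to non-Gaussian models. These three papers study versions of the PC algorithm that condition on at most one node. Our skeleton step has the same form, with a different test.

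Interventional Markov equivalence was characterized in \cite{HB,YKU}. The closest work to ours is \cite{TWDD}, from which we take the model, the description of the identifiable edges, and the order of the orientation steps. The use of invariant regression coefficients comes from \cite{PBM,GSKZ} and is also part of \cite{TWDD}. A polyhedral approach to interventional polytrees is developed in \cite{HJS}. Recent work on linear Gaussian models has compared observational and interventional samples in a Bayesian setting \cite{LDWK} and has studied adaptively chosen interventions \cite{XZ}. We know of no earlier matching bounds for interventional polytrees under a given design.

A support shared by several data sets is also the subject of multi-task learning \cite{KLW,ZZH}. Ren et al.\ \cite{RKFL} give optimal tests for an edge common to several undirected Gaussian models, with and without knowledge of its relative signs, when every sample is large. The same distinction between known and unknown signs underlies our rates, and the function $\min(x,x^2)$ that appears in them is familiar from Gaussian signal detection \cite{IS}.

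Several of our tools are borrowed. Random sign priors are standard in minimax testing \cite{IS}, and signs of observations were used to learn Gaussian trees in \cite{TMM}. Our invariance test is of Mann--Whitney type \cite{MW}. The search in Appendix~\ref{app.time} uses Clarkson's reweighting technique \cite{Cl}.

\section{Preliminaries}

Throughout, $c$ and $C$ are positive universal constants whose values may change from line to line. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants.

\subsection{Notation for Graphs}

Let $G=(V,E)$ be a directed acyclic graph with $p=|V|\ge4$ nodes, and let $\pa(v)$ be the set of parents of $v$. Forgetting the directions of the edges gives the \emph{skeleton}. We call $G$ a \emph{polytree} if its skeleton is a tree and a \emph{polyforest} if it is a forest. A path $u-v-w$ is a \emph{collider} if it is oriented as $u\to v\leftarrow w$.

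\subsection{Linear Structural Causal Models}

A linear Gaussian model on a polyforest $G$ is given by
\begin{equation}\label{eq.sem}
X_v=\sum_{u\in\pa(v)}\lambda_{uv}X_u+\varepsilon_v,\qquad v\in V,
\end{equation}
with independent errors $\varepsilon_v\sim\N(0,\omega_v)$, $\omega_v>0$. We write $\sigma_{uv}$ for covariances, $\rho_{uv}$ for correlations, and $\rho_{uv\cdot w}$ for partial correlations given $X_w$. The trek rule takes the following form; see \cite[Props.~3.1 and 3.2]{TWDD}.

\begin{proposition}\label{prop.trek}
If $u\to v\in E$, then $\sigma_{uv}=\lambda_{uv}\sigma_{uu}$. If distinct nodes $u,v$ are joined by a path without colliders, then $\rho_{uv}$ is the product of the edge correlations on that path. Otherwise $\rho_{uv}=0$.
\end{proposition}

\subsection{Interventions}

A \emph{design} consists of experiments $k=1,\dots,K$ with target sets $I_k\subseteq V$ and sample sizes $n_k\ge3$, together with a set $\Perf$ of experiments whose interventions are allowed to be perfect. Target sets may repeat. We put $n_B=\sum_{k\in B}n_k$ for a set $B$ of experiments, and $n=\sum_k n_k$.

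All observations are independent. Those of experiment $k$ follow \eqref{eq.sem} on a common graph $G$, with parameters marked by a superscript $k$. As in \cite{TWDD}, the parameters $(\lambda^k_{uv})_{u\in\pa(v)}$ and $\omega^k_v$ are the same for all $k$ with $v\notin I_k$. For distinct nodes $u,v$, let
\[
\K_{\dot u,v}=\{k:u\notin I_k,\ v\in I_k\},\qquad
\K_{\dot u,\dot v}=\{k:u,v\notin I_k\},\qquad
n_{\dot u,\dot v}=\sum_{k\in\K_{\dot u,\dot v}}n_k .
\]
The experiments in $\K_{\dot u,\dot v}$ are the \emph{controls} of the pair.

\begin{definition}
Two distinct nodes are \emph{separated} if some $I_k$ contains exactly one of them, and are \emph{twins} otherwise. The family $\B_v$ of \emph{blocks} of a node $v$ consists of the set $\{k:v\notin I_k\}$, if it is nonempty, and the singletons $\{k\}$ with $v\in I_k$ and $k\notin\Perf$.
\end{definition}

Twins have the same blocks. By Proposition~\ref{prop.trek}, the correlation of an edge $u\to v$ has constant sign on each block of $v$.

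Whenever orientations are discussed we assume $I_1=\emptyset$ and write $\I=\{I_1,\dots,I_K\}$. The $\I$-Markov equivalence class of $G$ is represented by a partially directed graph, the $\I$-CPDAG \cite{HB,YKU}. The following description is \cite[Prop.~4.2]{TWDD}, applied to each component.

\begin{proposition}\label{prop.cpdag}
The $\I$-CPDAG of a polyforest $G$ has the skeleton of $G$. Its directed edges form the smallest subset of $E$ that contains the edges of all colliders and all edges with separated endpoints, and that contains every edge $v\to w$ whenever it contains an edge $u\to v$.
\end{proposition}

\subsection{Signal Strength}\label{sec.signal}

In experiment $k$, let $\beta^k=\sigma^k_{uv}/\sigma^k_{vv}$ be the coefficient in the regression of $X_u$ on $X_v$. Let $s^k=(\sigma^k_{uu}/\sigma^k_{vv}-(\beta^k)^2)^{1/2}$, so that $s^k/\sqrt{n_k}$ is the asymptotic standard error of its least squares estimate. The average standardized difference between $\beta^k$ and its values in the controls is
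\begin{equation}\label{eq.d}
d^k_{u|v}=\sum_{j\in\K_{\dot u,\dot v}}\frac{n_j}{n_{\dot u,\dot v}}\arctan\frac{\beta^k-\beta^j}{s^k+s^j}.
\end{equation}
Fix $0<a\le b<1$ and $0<\Delta\le1$. We use two assumptions.
\begin{enumerate}[label=\alph*)]
\item For every edge $u\to v$ and every $k$ we have $|\rho^k_{uv}|\le b$. Moreover $|\rho^k_{uv}|\ge a$, unless $k\in\Perf$ and $v\in I_k$.
\item For every edge $u\to v$ and every $k\in\K_{\dot u,v}$ we have $|d^k_{u|v}|\ge\Delta$.
\end{enumerate}
For $\Perf=\emptyset$, a) is the condition on correlations under which \cite[Prop.~A.3]{TWDD} is proved. Assumption b) is needed only for orientations. It says that an intervention on a child changes the regression of the parent on the child, which is what gives the invariance test of \cite{TWDD} its power.

Suppose that $X_u$ and $X_v$ have unit variances in experiment $k$ and in the controls, and that all controls have the same correlation $\rho$. The identity $(\sin x-\sin y)/(\cos x+\cos y)=\tan\frac{x-y}2$ then gives
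\begin{equation}\label{eq.unit}
|d^k_{u|v}|=\tfrac12|\arcsin\rho^k_{uv}-\arcsin\rho|\ge\tfrac12|\rho^k_{uv}-\rho| .
\end{equation}
Thus removing an edge of correlation $a$ corresponds to $\Delta\approx a/2$. Equation~\eqref{eq.unit} also shows that the analytic functions $d^k_{u|v}$ in b) do not vanish identically. Hence b) holds with some $\Delta>0$ for generic parameters.

\section{Learning Polytrees under a Given Design}

Put $\phi(x)=\min(x,x^2)$ and $\kappa=(1-b^2)/(1-a^2)\in(0,1]$. With the convention $\min\emptyset=\infty$, define
\begin{align}
\Hs&=\kappa\min_{v\in V}\sum_{B\in\B_v}\phi(n_Ba^2),\label{eq.Hs}\\
\He&=\min_{u,v\text{ separated}}\min\bigg\{n_{\dot u,\dot v}\Delta^2,\ \sum_{k:\,|I_k\cap\{u,v\}|=1}\phi(n_k\Delta^2)\bigg\},\label{eq.He}\\
\Hc&=\min_{v\text{ has a twin}}\sum_{B\in\B_v}n_Ba^4\min(1,n_Ba^2)^2,\label{eq.Hc}
\end{align}
and $H=\min(\Hs,\He,\Hc)$. Each of the three numbers governs one step of the procedure. We fix an error level $\delta\in(0,1)$ and set $L=\log(2p^3/\delta)$.

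\subsection{Vote Tests}

Split the sample of experiment $k$ into $\lfloor n_k/3\rfloor$ \emph{units} of three observations. A \emph{vote test} is specified by a family $\B$ of disjoint nonempty sets of experiments, a rule that computes $q\in\{2,3\}$ signs $z^1,\dots,z^q$ from each unit, and numbers $0<t_1\le\dots\le t_q\le1$.

Suppose that $B\in\B$ contains $m_B$ units. Let $g_B$ be the largest odd integer not exceeding $\min(m_B,t_1^{-2})$, and form $\lfloor m_B/g_B\rfloor$ disjoint groups of $g_B$ units, without looking at the data. For such a group $A$, set
\[
\xi_A=\prod_{i=1}^q\sign\Big(\sum_{j\in A}z^i_j\Big),\qquad
\theta_A=\prod_{i=1}^q\min(1,t_i\sqrt{g_B}).
\]
Summing over all groups of all $B\in\B$, let $T=\sum_A\theta_A\xi_A$ and $W=\sum_A\theta_A^2$. The test \emph{rejects} if $T>\sqrt{2LW}$.

In each use below, the signs of the means of $z^1,\dots,z^q$ are unknown and may vary with $B$. Under the alternative their product is always positive, so evidence from different sets $B$ adds up.

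\subsection{Learning a Skeleton}\label{sec.skel}

For distinct nodes $u,v,w$ and a unit $(X,X',X'')$, let
\[
z^1=\sign\big[(X_uX'_w-X'_uX_w)(X_vX'_w-X'_vX_w)\big],\qquad z^2=\sign(X''_uX''_v).
\]
These estimate the signs of $\rho_{uv\cdot w}$ and $\rho_{uv}$. Run the vote test with $(t_1,t_2)=(a\sqrt{\kappa/2},\,a)$ twice, once with $\B=\B_u$ and once with $\B=\B_v$. Call $w$ a \emph{witness} against $\{u,v\}$ if neither test rejects. The estimated skeleton consists of the pairs that have no witness. Appendix~\ref{app.time} shows how to find these pairs without examining all triples.

\subsection{Learning Single Edge Orientations}\label{sec.edge}

Let $\{u,v\}$ be an edge with separated endpoints, labeled so that $\K_{\dot u,v}$ contributes at least half of the sum in \eqref{eq.He}. For each unit of an experiment in $\K_{\dot u,v}$ and for $i=1,2$, draw one of the $n_{\dot u,\dot v}$ control observations uniformly, with replacement. Let $z^i=1$ if the ratio $X_u/X_v$ is larger for the $i$th observation of the unit than for the control observation, and $z^i=-1$ otherwise. Compute $T$ and $W$ with $\B=\{\{k\}:k\in\K_{\dot u,v}\}$ and $t_1=t_2=\Delta$. Orient the edge as $u\to v$ if $T>W/100+\sqrt{2LW}$, and as $v\to u$ otherwise.

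\subsection{Collider Search}\label{sec.coll}

Consider each path $u-v-w$ in which $v,w$ are twins and in which either $u,v$ are twins or the previous step has oriented $u\to v$. Run the vote test with
\[
z^1=\sign(X_uX_w),\qquad z^2=\sign(X'_uX'_v),\qquad z^3=\sign(X''_vX''_w),
\]
$\B=\B_v$ and $(t_1,t_2,t_3)=(a^2,a,a)$. Orient the path as a collider if the test does not reject. The last two signs predict the sign that $\rho_{uw}=\rho_{uv}\rho_{vw}$ has if the path is not a collider. They do so from correlations of size $a$, whereas $\rho_{uw}$ may be as small as $a^2$.

\subsection{Complete Procedure}

The complete procedure performs the steps of Sections~\ref{sec.skel}--\ref{sec.coll} in this order. It then replaces $u\to v-w$ by $u\to v\to w$ for as long as this is possible.

\begin{theorem}\label{thm.main}
There is a universal constant $C$ such that the following holds for every design with $I_1=\emptyset$.
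\begin{enumerate}[label=(\roman*)]
\item If $H\ge C\log(p/\delta)$, then for every polyforest model satisfying a) and b) there is an event of probability at least $1-\delta$ on which the complete procedure returns the $\I$-CPDAG, using an expected number of $O(np^2\log p)$ arithmetic operations.
\item If $2\Delta\le a\le b/4$, then every estimator of the $\I$-CPDAG has error probability at least $\frac14e^{-CH}$ for some polytree model satisfying a) and b).
\end{enumerate}
In particular, if $2\Delta\le a\le b/4$ and $\delta\le\min(1/p,1/8)$, then the condition $H\gtrsim\log(p/\delta)$ is, up to the constant, necessary and sufficient for error probability $\delta$.
\end{theorem}

For the skeleton we need neither assumption b) nor an observational experiment.

\begin{theorem}\label{thm.skel}
There are universal constants $c,C$ such that the following holds for every design and all $0<a\le b<1$.
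\begin{enumerate}[label=(\roman*)]
\item If $\Hs\ge C\log(p/\delta)$, then for every polyforest model satisfying a) the procedure of Section~\ref{sec.skel} returns the skeleton with probability at least $1-\delta$.
\item If some estimator of the skeleton has error probability at most $\delta\le1/8$ for all polytree models satisfying a), then $\Hs\ge c\log(p/\delta)$.
\end{enumerate}
\end{theorem}

The upper bounds are proved in Appendix~\ref{app.upper}, the lower bounds in Appendix~\ref{app.lower}, and the bound on the running time in Appendix~\ref{app.time}.

\begin{remark}
The signal strengths need not be known. Assumption b) and the lower bound in a) remain true when $\Delta$ and $a$ are decreased. The two orientation steps can therefore be run with the smallest values for which $\He$ and $\Hc$, respectively, reach $C\log(p/\delta)$. These values do not depend on the model. For the skeleton, run the tests for all pairs $t_1\le t_2$ of powers of two in $[1/(3\sqrt n),1]$, and call $w$ a witness if none rejects. If $\Hs\ge1$, then $a\sqrt{\kappa/2}\ge(2n)^{-1/2}$, so rounding down the two prescribed values gives one of these pairs. This changes $\Phi$ in Lemma~\ref{lem.vote} by a factor of at most $16$. A union bound over the $O(\log^2n)$ pairs gives the same error guarantee with $\delta/\log^2n$ in place of $\delta$ in $L$ and in the condition on $\Hs$, up to constants.
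\end{remark}

\section{Consequences for Specific Designs}

\subsection{Comparison with Aggregated Correlations}

In \cite{TWDD}, each observation is assigned to experiment $k$ with a probability $w_k>w_*$, and both $K$ and $w_*>0$ are fixed. Theorem~\ref{thm.skel} applies conditionally on the assignment. Let $\Perf=\emptyset$ and $K\le n/3$, and discard the experiments with fewer than three observations. At least $n/3$ observations remain, so $\Hs\ge\kappa a^4n/3$. For fixed $a$ and $b$, the skeleton is therefore recovered consistently when $\log p=o(n)$, with up to $n/3$ experiments and no condition on the $w_k$.

\begin{remark}
The exponent in the explicit bound of \cite[Prop.~A.2]{TWDD} does not deteriorate as $a\to0$, which is incompatible with Theorem~\ref{thm.skel}(ii). The reason is that its proof applies a lower tail Chernoff bound at a point above the mean of $n_k$. Applying it at $nw_k/2$ repairs the argument and leaves \cite[Prop.~A.3]{TWDD} intact. The repaired bound requires at least of order $\log p/(w_*a^2(1-b)^2)$ observations, where $w_*\le1/K$.
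\end{remark}

Call an estimator \emph{sign-blind} if its output is unchanged when all values of one variable in one experiment are multiplied by $-1$. Every function of the absolute sample correlations of the individual experiments is sign-blind. This includes the three skeleton estimators of \cite{TWDD}.

\begin{proposition}\label{prop.blind}
If a sign-blind estimator of the skeleton has error probability at most $\delta\le1/8$ for all polytree models satisfying a), then $\kappa\sum_k\phi(n_ka^2)\ge c\log(p/\delta)$.
\end{proposition}

Suppose that all experiments have size $m\le a^{-2}$ and that no node is targeted in more than half of them. Sign-blind estimators then need $n\gtrsim L/(\kappa ma^4)$, whereas $n\asymp L/(\kappa a^2)$ is enough by Theorem~\ref{thm.skel}.

\subsection{Optimal Sample Sizes}

In this subsection $2\Delta\le a\le b/4$ and $\delta\le\min(1/p,1/8)$. Each condition below is obtained by solving $H\gtrsim L$, and is thus necessary and sufficient up to constants.

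\begin{example}[Unrestricted changes]
Let $I_1=\emptyset$, $I_k=V$ for $k\ge2$, $\Perf=\emptyset$ and $n_k=n/K$. This design imposes no invariances, so it also covers unknown targets. All nodes are twins, b) is vacuous, and the $\I$-CPDAG is the ordinary CPDAG. The condition is
\[
n\gtrsim\frac{L}{\kappa a^2}+\frac1{a^2}\sqrt{\frac{KL}{\kappa}}+\frac{L}{a^4}+\frac{K^{2/3}L^{1/3}}{a^{8/3}} .
\]
The first two terms are the cost of the skeleton. For $K=1$ we recover the rates of \cite{LHL}, with the optimal dependence on $b$.
\end{example}

\begin{example}[Separating designs]
Let $n_k=n/K$, and suppose that every pair of nodes is separated by at least $K/8$ experiments and has at least $K/8$ controls. By Hoeffding's inequality this holds with high probability for uniformly random $I_2,\dots,I_K$ when $K\ge C\log p$. There are no twins, and the $\I$-CPDAG is $G$ itself. For any $\Perf$, the condition is
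\[
n\gtrsim\frac{L}{\kappa a^2}+\frac{L+\sqrt{KL}}{\Delta^2}.
\]
If $K\asymp\log p$, $\Delta\asymp a$ and $\kappa\asymp1$, the whole graph is learned from order $L/a^2$ observations. An observational study needs order $L/a^4$ for the CPDAG alone.
\end{example}

\begin{example}[Single-node interventions]
Take an observational sample and, for each node, one experiment of size $m$ that targets only this node. The conditions are $n\gtrsim L/(\kappa a^2)$ and $m\gtrsim L/\Delta^2$. For the skeleton the first condition suffices, even if $m=3$ and all interventions are perfect.
\end{example}

\section{Conclusion}

The difficulty of learning a linear Gaussian polytree from a given design is described by the three quantities \eqref{eq.Hs}--\eqref{eq.Hc}, and local tests attain the resulting limits up to constants. Some questions remain open.

\emph{Constant error levels:} For fixed $\delta$, the two conditions on $H$ in Theorem~\ref{thm.main} differ by a factor $\log p$. Closing this gap should require counting the poorly separated pairs, in addition to finding the worst one.

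\emph{Other intervention strengths:} The lower bound for the $\I$-CPDAG does not cover $\Delta>a/2$ or $a>b/4$. It would also be useful to allow interventions that violate b).

\emph{Sharp constants:} Reducing the data to signs simplifies the analysis but leads to large constants. We make no claim about performance at moderate sample sizes.

\appendix

\section{Notes on Consistency}\label{app.upper}

We use Sheppard's formula: if $(Y,Y')$ is centered Gaussian with correlation $\rho$, then $\E\sign(YY')=\frac2\pi\arcsin\rho$. This mean has the sign of $\rho$ and absolute value at least $|\rho|/2$.

\subsection{Analysis of Vote Tests}

\begin{lemma}\label{lem.maj}
Let $g$ be odd, and let $M_g(x)$ be the mean of the majority of $g$ independent signs with mean $x$. Then $M_g$ is odd and
\[
\tfrac13\min(1,x\sqrt g)\le M_g(x)\le x\sqrt g,\qquad 0\le x\le1.
\]
The lower bound also holds for independent signs whose means are all at least $x$.
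\end{lemma}

\begin{proof}
Write $g=2l+1$. Differentiating the binomial tail gives $M_g'(x)=g\binom{2l}l4^{-l}(1-x^2)^l$. We have $(2g)^{-1/2}\le\binom{2l}l4^{-l}\le g^{-1/2}$, and $(1-x^2)^l\ge1-l/g\ge1/2$ for $x\le g^{-1/2}$. Both bounds follow, because $M_g(0)=0$ and $M_g$ is increasing. The last claim holds because the majority is increasing in each sign.
\end{proof}

\begin{lemma}\label{lem.vote}
Suppose that all signs entering a vote test are independent, and put
\[
\Phi=\sum_{B\in\B}n_Bt_1^2\prod_{i=2}^q\min(1,n_Bt_i^2).
\]
\begin{enumerate}[label=(\roman*)]
\item We have $W\ge\Phi/2250$. Each of the two events $\pm(T-\E T)>\sqrt{2LW}$ has probability at most $e^{-L}$.
\item If for some $i$ all signs $z^i$ have mean zero, then the test rejects with probability at most $e^{-L}$.
\item Suppose that for each $B\in\B$ there are $\zeta_1,\dots,\zeta_q\in\{\pm1\}$ with product $1$ such that $\zeta_i\E z^i\ge t_i/2$ for all $i$ and all units of $B$. Then $\E T\ge6^{-q}W$. If also $\Phi\ge CL$, then the test rejects with probability at least $1-e^{-L}$.
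\end{enumerate}
\end{lemma}

\begin{proof}
We have $m_B\ge n_B/5$ and $g_B\ge\frac13\min(m_B,t_1^{-2})$. Since $t_i\ge t_1$, this gives $g_Bt_i^2\ge\frac1{15}\min(1,n_Bt_i^2)$. As $g_Bt_1^2\le1$, every group $A$ in $B$ satisfies
\[
\theta_A^2\ge15^{-2}g_Bt_1^2\prod_{i=2}^q\min(1,n_Bt_i^2).
\]
The groups in $B$ contain at least $m_B/2\ge n_B/10$ units in total, which proves the bound on $W$. The rest of (i) is Hoeffding's inequality for the independent signs $\xi_A$.

Each $\xi_A$ is a product of independent majorities. In (ii), one of them has mean zero, so $\E T=0$. In (iii), Lemma~\ref{lem.maj} gives
\[
\E\xi_A\ge\prod_{i=1}^q\tfrac13\min(1,t_i\sqrt{g_B}/2)\ge6^{-q}\theta_A .
\]
If $\Phi\ge CL$ with $C$ large, then $6^{-q}W>2\sqrt{2LW}$, and (i) completes the proof.
\end{proof}

\subsection{Consistency of Skeleton Recovery}

\begin{lemma}\label{lem.partial}
Consider a polyforest model whose absolute edge correlations are at most $b$. If $\{u,v\}$ is an edge with $|\rho_{uv}|\ge a$, then $\rho_{uv\cdot w}/\rho_{uv}\ge\sqrt{\kappa/2}$ for all $w\notin\{u,v\}$.
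\end{lemma}

\begin{proof}
Label the endpoints so that the path from $u$ to $w$, if there is one, passes through $v$. By Proposition~\ref{prop.trek}, $|\rho_{vw}|\le b$ and $\rho_{uw}\in\{0,\rho_{uv}\rho_{vw}\}$. Recall that
\[
\rho_{uv\cdot w}=\frac{\rho_{uv}-\rho_{uw}\rho_{vw}}{\sqrt{(1-\rho_{uw}^2)(1-\rho_{vw}^2)}} .
\]
If $\rho_{uw}=0$, the ratio in the statement is at least $1$. Otherwise it is positive, and its square is
\[
\frac{1-\rho_{vw}^2}{1-\rho_{uv}^2\rho_{vw}^2}\ge\frac{1-b^2}{1-a^2b^2}\ge\frac{1-b^2}{1-a^4}\ge\frac\kappa2 .
\]
The first inequality holds because $(1-y)/(1-xy)$ is increasing in $x$ and decreasing in $y$ on $[0,1)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.skel}(i)]
Consider a unit of experiment $k$. Given $(X_w,X'_w)$, the two factors in the definition of $z^1$ are centered Gaussian. Their covariance matrix is $X_w^2+(X'_w)^2$ times the conditional covariance matrix of $(X_u,X_v)$ given $X_w$. Hence
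\[
\E z^1=\tfrac2\pi\arcsin\rho^k_{uv\cdot w},\qquad\E z^2=\tfrac2\pi\arcsin\rho^k_{uv}.
\]
The signs are independent, since they use different observations.

Let $u\to v$ be an edge. On each block of $v$, the correlation $\rho^k_{uv}$ has constant sign and absolute value at least $a$. By Lemma~\ref{lem.partial}, the test with $\B=\B_v$ satisfies the condition of Lemma~\ref{lem.vote}(iii) for every $w$, with $\Phi\ge\Hs/2$.

Let $u,v$ be nonadjacent. If they are joined by a path without colliders and $w$ is an interior node of this path, then $\rho^k_{uv}=\rho^k_{uw}\rho^k_{wv}$, so $\rho^k_{uv\cdot w}=0$ for all $k$. If there is no such path, then $\rho^k_{uv}=0$ for all $k$, and we may take any $w$. In both cases Lemma~\ref{lem.vote}(ii) applies to both tests.

There are at most $p^3$ tests, and $L\asymp\log(p/\delta)$. So the following event $\mathcal E$ has probability at least $1-p^3e^{-L}=1-\delta/2$: no edge has a witness; every interior node of the path joining a nonadjacent pair is a witness against it; and every other node is a witness against a pair from different components. On $\mathcal E$ the estimated skeleton is correct.
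\end{proof}

\subsection{Consistency of Orientation Procedures}

\begin{lemma}\label{lem.edge}
Assume b) and $\He\ge CL$. The rule of Section~\ref{sec.edge} orients a given edge of $G$ with separated endpoints correctly with probability at least $1-2e^{-L}$.
\end{lemma}

\begin{proof}
In experiment $k$, the ratio $R^k=X_u/X_v$ is Cauchy with location $\beta^k$ and scale $s^k$. For independent $R^k$ and $R^j$, the difference is Cauchy with location $\beta^k-\beta^j$ and scale $s^k+s^j$. Thus
\[
\E\sign(R^k-R^j)=\frac2\pi\arctan\frac{\beta^k-\beta^j}{s^k+s^j}.
\]
Let $\hat F$ be the empirical distribution function of the $N=n_{\dot u,\dot v}$ control ratios, and let $F=\E\hat F$. Given the control observations, all signs are independent, and those of experiment $k$ have the common mean $\mu_k=\E[2\hat F(R^k)-1\mid\hat F]$. By \eqref{eq.d},
\[
|\mu_k-\tfrac2\pi d^k_{u|v}|\le2\|\hat F-F\|_\infty\qquad\text{for all }k\in\K_{\dot u,v}.
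\]

The control ratios are independent, though not identically distributed. Symmetrizing and then sorting them gives $\E\|\hat F-F\|_\infty\le\frac2N\E\max_{j\le N}|S_j|$, where $S_j$ is a simple random walk. By Doob's inequality this is at most $4/\sqrt N$. The bounded differences inequality now shows that, with probability at least $1-e^{-L}$,
\[
2\|\hat F-F\|_\infty\le\frac{8+\sqrt{2L}}{\sqrt N}\le\frac\Delta{10},
\]
where the last step uses $N\Delta^2\ge CL$. Condition on control observations with this property.

If $v\to u\in E$, then $\beta^k=\lambda^k_{vu}$ is the same for all $k$ with $u\notin I_k$. So $d^k_{u|v}=0$ and $|\mu_k|\le\Delta/10$. A group $A$ of size $g$ has $\theta_A=g\Delta^2$, and Lemma~\ref{lem.maj} gives $\E\xi_A=M_g(\mu_k)^2\le\theta_A/100$. Hence $\E T\le W/100$.

If $u\to v\in E$, then $|\mu_k|\ge(2/\pi-1/10)\Delta\ge\Delta/2$ by b). Lemma~\ref{lem.vote}(iii) with $\zeta_1=\zeta_2=\sign\mu_k$ gives $\E T\ge W/36$. By the labeling of the edge, $\Phi\ge\He/2$, so $W/36-W/100>2\sqrt{2LW}$ if $C$ is large.

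In both cases Lemma~\ref{lem.vote}(i) bounds the conditional error probability by $e^{-L}$.
\end{proof}

\begin{lemma}\label{lem.coll}
Assume a) and $\Hc\ge CL$. Let $u-v-w$ be a path in $G$ such that $v,w$ are twins and either $u,v$ are twins or $u\to v\in E$. The test of Section~\ref{sec.coll} decides correctly whether the path is a collider with probability at least $1-e^{-L}$.
\end{lemma}

\begin{proof}
For a collider, $\rho^k_{uw}=0$ for all $k$, and Lemma~\ref{lem.vote}(ii) applies. Otherwise $\rho^k_{uw}=\rho^k_{uv}\rho^k_{vw}$. Each of the two edges points to $v$ or to a twin of $v$. So on each block of $v$, both $\rho^k_{uv}$ and $\rho^k_{vw}$ have constant sign and absolute value at least $a$. The three correlations have a positive product, and Lemma~\ref{lem.vote}(iii) applies with $\Phi\ge\Hc$.
\end{proof}

\begin{proof}[Proof of the error bound in Theorem~\ref{thm.main}(i)]
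Lemmas~\ref{lem.edge} and~\ref{lem.coll} concern nonrandom families of at most $p$ edges and $p^2$ paths. So with probability at least $1-(p^3+2p+p^2)e^{-L}\ge1-\delta$, the event $\mathcal E$ holds and all these decisions are correct. The skeleton and all edges with separated endpoints are then correct, and the collider search examines exactly the paths in Lemma~\ref{lem.coll}.

Consider a collider. If both of its edges have separated endpoints, they are already oriented. Otherwise one of them joins twins, and the collider is among the examined paths. After the search, the oriented edges are thus exactly the edges of colliders and the edges with separated endpoints. A remaining configuration $u\to v-w$ is not a collider, so $v\to w\in E$. The last step therefore produces the set described in Proposition~\ref{prop.cpdag}.
\end{proof}

\section{Notes on Optimality}\label{app.lower}

We compare mixtures of models on different graphs. The worst-case error of an estimator is at least its error under any such mixture. We use the standard inequalities $\KL\le\log(1+\chi^2)\le\chi^2$ and two testing bounds; see \cite[Chap.~2]{Ts}.

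First, let $Q=\bigotimes_iQ_i$ and $Q'=\bigotimes_iQ'_i$, and let $D_i$ be the smaller of $\KL(Q_i\|Q'_i)$ and $\KL(Q'_i\|Q_i)$. Every test between $Q$ and $Q'$ has an error probability of at least
\begin{equation}\label{eq.lecam}
\tfrac14\exp\Big(-\sum_iD_i\Big)
\end{equation}
under one of them. Indeed, the sum of the two error probabilities is at least half the squared Hellinger affinity. The affinity is symmetric and multiplicative, and by Jensen's inequality its $i$th factor is at least $e^{-D_i/2}$.

Second, if $J\ge2$ distributions have pairwise divergences at most $D$, then by Fano's inequality every rule for identifying them has worst-case error at least $1-(D+\log2)/\log J$.

\subsection{Divergences Between Sign Mixtures}

\begin{lemma}\label{lem.mean}
For $\mu\in\R^m$ let $Q_\mu=\frac12\N(\mu,\id)+\frac12\N(-\mu,\id)$. Then
\[
\KL(Q_\mu\|Q_\nu)\le5\|\mu-\nu\|^2\min(1,\|\mu\|^2+\|\nu\|^2).
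\]
\end{lemma}

\begin{proof}
Convexity gives the bound $\frac12\|\mu-\nu\|^2$, so we may assume $R^2:=\|\mu\|^2+\|\nu\|^2\le1$. The density of $Q_\mu$ with respect to $\N(0,\id)$ is $f_\mu(y)=e^{-\|\mu\|^2/2}\cosh\langle\mu,y\rangle$. We have $f_\nu\ge e^{-1/2}$, and $\E f_\mu f_\nu=\cosh\langle\mu,\nu\rangle$ under $\N(0,\id)$. Hence
\[
\chi^2(Q_\mu\|Q_\nu)\le e^{1/2}\,\E(f_\mu-f_\nu)^2=e^{1/2}\sum_{j\ge1}\frac{\|\mu^{\otimes2j}-\nu^{\otimes2j}\|^2}{(2j)!}.
\]
Telescoping gives $\|\mu^{\otimes2j}-\nu^{\otimes2j}\|\le2jR\|\mu-\nu\|$. Finally, $\sum_{j\ge1}(2j)^2/(2j)!=e$ and $e^{3/2}<5$.
\end{proof}

\begin{lemma}\label{lem.corr}
Let $N_\rho$ be the law of $m$ independent centered Gaussian pairs with unit variances and correlation $\rho$. For $0\le\rho\le1/2$ and $0<\eta\le1/4$,
\[
\KL(N_{\rho+\eta}\|N_\rho)\le8m\eta^2,\qquad
\KL\big(\tfrac12N_{\rho+\eta}+\tfrac12N_{\rho-\eta}\,\big\|\,N_\rho\big)\le3\phi(4m\eta^2).
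\]
\end{lemma}

\begin{proof}
Pass to the sum and the difference of each pair, standardized under $N_\rho$. Under $N_{\rho+\zeta\eta}$ with $\zeta=\pm1$, they are independent with variances $1+\zeta e_1$ and $1+\zeta e_2$, where $e_1=\eta/(1+\rho)$ and $e_2=-\eta/(1-\rho)$. Note that $|e_i|\le2\eta\le1/2$. Put
\[
x=\tfrac m2(e_1^2+e_2^2)\le4m\eta^2,\qquad y=\tfrac m2(e_1^4+e_2^4)\le\min(x,2x^2).
\]
Since $-\log(1-t)\le t+t^2$ for $|t|\le1/2$, the likelihood ratios $\ell_\zeta$ satisfy, under $N_\rho$,
\[
\E\ell_\zeta\ell_{\zeta'}=\prod_{i=1}^2(1-\zeta\zeta'e_i^2)^{-m/2}\le e^{\zeta\zeta'x+y}.
\]
The first divergence is thus at most $x+y\le2x$, and the second is at most $\log\cosh x+y\le3\phi(x)$.
\end{proof}

\begin{lemma}\label{lem.triple}
Let $0\le\alpha\le1/2$, and let $\zeta,\zeta'$ be independent uniform signs. Given these signs, draw $m$ independent centered Gaussian triples $(X_u,X_v,X_w)$ with unit variances, $\rho_{uv}=\zeta\alpha$ and $\rho_{vw}=\zeta'\alpha$. Let $Q$ be the law of the sample if $\rho_{uw}=0$, and $Q'$ its law if $\rho_{uw}=\zeta\zeta'\alpha^2$. Then
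\[
\KL(Q\|Q')\le Cm\alpha^4\min(1,m\alpha^2)^2 .
\]
\end{lemma}

\begin{proof}
Put $r=\alpha^2/(1-\alpha^2)\le1/3$, regard $X_u,X_v,X_w$ as vectors in $\R^m$, and let $\mu=\sqrt r\,X_v$. The law of $X_v$ is the same under $Q$ and $Q'$, and we condition on it. Then
\[
Y:=\frac{X_u}{\sqrt{1-\alpha^2}}=\zeta(\mu+Z),\qquad Y':=\frac{X_w}{\sqrt{1-\alpha^2}}=\zeta'(\mu+Z').
\]
Here the pairs $(Z_i,Z'_i)$ are independent of each other and of the signs. They are centered Gaussian with unit variances, and their correlation is $-r$ under $Q$ and $0$ under $Q'$. Data processing gives $\KL(Q\|Q')\le-\frac m2\log(1-r^2)\le mr^2$, which settles the case $mr>1$.

Let $mr\le1$, so that $mr^2\le1/3$. Until the last line, expectations are under $Q'$ given $X_v$. The likelihood ratio $\ell$ of $(Z,Z')$ satisfies $\E\ell^2=(1-r^2)^{-m}$ and $\E[\ell\langle Z,Z'\rangle]=-mr$. Also $\E\langle Z,Z'\rangle^2=m$. Therefore $\ell=1-r\langle Z,Z'\rangle+\Xi$ with
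\[
\E\Xi^2=(1-r^2)^{-m}-1-mr^2\le\frac1{1-mr^2}-1-mr^2\le\frac32m^2r^4 .
\]
The likelihood ratio of $(Y,Y')$ is
\[
\E[\ell\mid Y,Y']=1-r\langle\psi(Y),\psi(Y')\rangle+\E[\Xi\mid Y,Y'],\qquad
\psi(Y)=\E[Z\mid Y]=\tanh(\langle\mu,Y\rangle)Y-\mu .
\]

Let $\Gamma$ be the covariance matrix of the centered vector $\psi(Y)$. We claim that its operator norm is at most $10\|\mu\|^2$. Since $\Gamma\preceq\id$, we may assume $\|\mu\|\le1$. Then $\E\langle e,Y\rangle^4\le10$ for every unit vector $e$. Bounding a variance by a second moment and using the Cauchy--Schwarz inequality,
\[
e^T\Gamma e\le\E\big[\langle\mu,Y\rangle^2\langle e,Y\rangle^2\big]\le10\|\mu\|^2,
\]
as claimed. As $Y$ and $Y'$ are independent and identically distributed, $\E\langle\psi(Y),\psi(Y')\rangle^2=\tr\Gamma^2\le100m\|\mu\|^4$. The conditional $\chi^2$-divergence is thus at most $200mr^2\|\mu\|^4+3m^2r^4$. The mean of $\|\mu\|^4$ over $X_v$ is at most $3m^2r^2$, so $\KL(Q\|Q')\le603\,m^3r^4$.
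\end{proof}

\subsection{Lower Bounds for Skeleton Recovery}\label{app.lowskel}

For a node $v$, define
\[
\alpha^k_v=\begin{cases}a&\text{if }v\notin I_k,\\ 2a&\text{if }v\in I_k,\ k\notin\Perf,\\ 0&\text{if }v\in I_k,\ k\in\Perf.\end{cases}
\]
By \emph{random block signs} for $v$ we mean signs $\zeta^k$ that are constant on each block of $v$, and independent and uniform across blocks. Outside the blocks we set $\zeta^k=1$.

Let $v$ attain the minimum in \eqref{eq.Hs}, label the other nodes $0,1,\dots,p-2$, and put $\tau=1-b^2$. For $1\le j\le p-2$, let $G_j$ be the polytree with edges $0\to i$ for $1\le i\le p-2$ and $j\to v$. In experiment $k$, let
\[
X_0=Z_0,\qquad X_i=h^k_i\big(bX_0+\sqrt\tau Z_i\big),\qquad X_v=\zeta^k\alpha^kX_j+\sqrt{1-(\alpha^k)^2}\,Z_v .
\]
Here the $Z$'s are independent standard normal, the $\zeta^k$ are random block signs for $v$, and $h^k_i$ equals $h$ if $i\in I_k$ and $1$ otherwise. Let $Q_j$ be the resulting law of the data. We use two choices of the parameters. Both respect the invariances of untargeted nodes for every value of the signs.

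\begin{enumerate}[label=(\Roman*)]
\item Let $h=1$ and $\alpha^k=\min(a,\alpha^k_v)$. Then a) holds, for all $0<a\le b<1$.
\item Let $2\Delta\le a\le b/4$, $h=1+\sqrt\tau\le2$ and $\alpha^k=\alpha^k_v$. The edges $0\to i$ have correlation $b$, and $\alpha^k\le|\rho^k_{jv}|\le h\alpha^k\le b$, so a) holds. The edge $j\to v$ satisfies b) by \eqref{eq.unit}. For an edge $0\to i$ we have $\beta^k=b/h^k_i$ and $s^k=\sqrt\tau/h^k_i$. So for $k\in\K_{\dot 0,i}$,
\[
|d^k_{0|i}|=\arctan\frac{b(h-1)}{\sqrt\tau(h+1)}\ge\arctan\frac b3\ge\frac a2\ge\Delta .
\]
Thus b) holds as well.
\end{enumerate}

\begin{lemma}\label{lem.star}
For both choices, $\KL(Q_j\|Q_l)\le C\Hs$ for all $j\ne l$.
\end{lemma}

\begin{proof}
The data of different blocks are independent, and experiments outside the blocks have the same law under $Q_j$ and $Q_l$. Consider a block with $m$ observations and $\alpha^k=\alpha$. Put $r=\alpha^2/(1-\alpha^2)$ and $\mu_j=\sqrt r\,X_j\in\R^m$. The variables other than $X_v$ have the same law under all $Q_j$. Given these variables, $X_v/\sqrt{1-\alpha^2}$ has under $Q_j$ the law $Q_{\mu_j}$ of Lemma~\ref{lem.mean}.

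Each coordinate of $X_j$ has variance at most $4$. Each coordinate of $X_j-X_l$ has variance at most $(h-1)^2+2h^2\tau\le9\tau$. Centered Gaussian variables satisfy $\E[Y^2(Y')^2]\le3\,\E Y^2\,\E(Y')^2$. By Lemma~\ref{lem.mean}, the block therefore contributes at most
\[
45\,mr\tau\min(1,24mr)
\]
to the divergence. For choice (II), $r\le6a^2$ and $\tau\le\kappa$. For choice (I), $r\tau=\kappa a^2$ and $\min(1,24mr)\le48\min(1,ma^2)$, as one sees by treating $a^2\le1/2$ and $a^2>1/2$ separately. In both cases the contribution is at most $C\kappa\phi(ma^2)$. Summing over $\B_v$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.skel}(ii)]
Use choice (I), and let $D=C\Hs$ be the bound of Lemma~\ref{lem.star}. The graphs $G_j$ have different skeletons. Since $\delta\le1/8$, the bound \eqref{eq.lecam} gives
\[
D\ge\log\frac1{4\delta}\ge\max\Big(\log2,\ \frac13\log\frac1\delta\Big).
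\]
Fano's inequality then gives $2D\ge D+\log2\ge\frac78\log(p-2)\ge\frac7{16}\log p$. Hence $\log(p/\delta)\le8D$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.blind}]
The models on the graphs $G_j$ with $h=1$, $\alpha^k=a$ and $\zeta^k=1$ for all $k$ satisfy a). Multiply the values of $X_v$ in each experiment by an independent uniform sign. This does not change the output of a sign-blind estimator. The new data have the laws $Q_j$ of choice (I) with the blocks replaced by all singletons $\{k\}$. The two preceding proofs now apply with $\kappa\sum_k\phi(n_ka^2)$ in place of $\Hs$.
\end{proof}

\subsection{Lower Bounds for Orientation Recovery}

\begin{proof}[Proof of Theorem~\ref{thm.main}(ii)]
For each finite term in the definition of $H$, we construct two mixtures of polytree models that satisfy a) and b). The two graphs have different $\I$-CPDAGs, and the sum in \eqref{eq.lecam} is at most $C$ times the term. For $\Hs$, this is achieved by choice (II) and Lemma~\ref{lem.star}.

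In the remaining constructions all variances are one. We specify a model on two or three nodes, one of which is called $u$. Every other node $y$ is attached as a leaf by an edge $u\to y$ with correlation $\alpha^k_y$. These edges respect the invariances and satisfy a), and they satisfy b) by \eqref{eq.unit}. The leaves have the same conditional law under both mixtures, so they do not affect the divergences.

\emph{Separating experiments.} Let $u,v$ be separated, and put $\rho=2a\le1/2$ and $\eta=2\Delta\le a\le1/4$. A sequence of correlations $\rho^k_{uv}$ defines a model for $u\to v$ if it is constant on $\{k:v\notin I_k\}$, and a model for $v\to u$ if it is constant on $\{k:u\notin I_k\}$. The two graphs have different $\I$-CPDAGs by Proposition~\ref{prop.cpdag}.

For $u\to v$, let $\rho^k_{uv}=\rho\pm\eta$ with independent uniform signs for $k\in\K_{\dot u,v}$, and $\rho^k_{uv}=\rho$ otherwise. For $v\to u$, do the same with $\K_{\dot v,u}$. All these correlations lie in $[a,3a]$, and b) holds by \eqref{eq.unit}. The two mixtures are products over the experiments and differ only in those that separate $u$ and $v$. By Lemma~\ref{lem.corr}, each of these contributes $D_k\le C\phi(n_k\Delta^2)$.

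\emph{Controls.} Keep $u,v,\rho$ and $\eta$. For $u\to v$, let $\rho^k_{uv}=\rho+\eta$ for $k\in\K_{\dot u,v}$ and $\rho^k_{uv}=\rho$ otherwise. For $v\to u$, let $\rho^k_{uv}=\rho+\eta$ if $u\notin I_k$ and $\rho^k_{uv}=\rho$ otherwise. Again a) and b) hold. The two models differ only in the controls, so by Lemma~\ref{lem.corr} the sum in \eqref{eq.lecam} is at most $32\,n_{\dot u,\dot v}\Delta^2$.

\emph{Colliders.} Let $v$ attain the minimum in \eqref{eq.Hc}, let $w$ be a twin of $v$, and let $u$ be any third node. Compare $u\to v\leftarrow w$ with $u\to v\to w$. Only the first graph has a collider, so the $\I$-CPDAGs differ. In both, let $\rho^k_{uv}=\zeta^k\alpha^k_v$ and $\rho^k_{vw}=\tilde\zeta^k\alpha^k_v$, with two independent sets of random block signs for $v$. The error variances are positive because $\alpha^k_v\le1/2$. The invariances and a) hold for both graphs, because $v$ and $w$ are twins. Assumption b) is vacuous for the edge between $v$ and $w$, and holds for $u\to v$ by \eqref{eq.unit}. The two mixtures agree outside the blocks of $v$. Applying Lemma~\ref{lem.triple} to each block bounds their divergence by $C\Hc$.
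\end{proof}

The last assertion of Theorem~\ref{thm.main} follows from (i) and (ii), since $\log(1/(4\delta))\ge\frac16\log(p/\delta)$ for $\delta\le\min(1/p,1/8)$.

\section{Search Procedure and Running Time}\label{app.time}

A vote test takes $O(n)$ operations, and the orientation steps use $O(p^2)$ tests. It remains to find the pairs without a witness. For each node $u$, keep weights $y_u(w)$, $w\ne u$, initially equal to one. Process the pairs $\{u,v\}$ in any fixed order as follows.

\begin{enumerate}
\item Draw $\lceil8\log p\rceil$ independent nodes from $V\setminus\{u,v\}$ with probabilities proportional to $y_u$, and as many with probabilities proportional to $y_v$. If one of them is a witness, discard the pair and go to the next one.
\item Otherwise \emph{scan} the pair, that is, test all nodes $w$. Keep the pair if there is no witness, and discard it if there is one.
\item If the scan found witnesses, and they carry at most $1/8$ of the probability in each of the two distributions of step 1, double their weights in $y_u$ and in $y_v$.
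\end{enumerate}

\begin{proposition}
This search returns exactly the pairs without a witness. For data in the event $\mathcal E$, it uses an expected number of $O(p^2\log p)$ vote tests.
\end{proposition}

\begin{proof}
The first claim is immediate. Step 1 uses $O(p^2\log p)$ tests in total and a scan uses $O(p)$, so it suffices to bound the expected number of scans by $O(p\log p)$.

On $\mathcal E$, at most $p-1$ scans find no witness. If the witnesses carry more than $1/8$ of one of the two distributions, the pair is scanned with probability at most $(7/8)^{8\log p}\le1/p$. Such pairs cause at most $p$ scans in expectation.

Every other scan leads to a doubling. On $\mathcal E$, it concerns a nonadjacent pair in one component, since all other nodes are witnesses against a pair from different components. Root each component of the skeleton arbitrarily. For a node $x$ that is not a root, let $\pi(x)$ be its neighbor toward the root. The path from $u$ to $v$ has $\pi(u)$ or $\pi(v)$ as an interior node, and this node is a witness. So a doubling multiplies
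\[
\prod_{x\text{ not a root}}\frac{y_x(\pi(x))}{\sum_{w}y_x(w)}
\]
by at least $2(8/9)^2>1$. This product is at least $p^{-p}$ initially and never exceeds one. Hence there are $O(p\log p)$ doublings.
\end{proof}

With stored cumulative weights, a draw takes $O(\log p)$ operations and a doubling takes $O(p)$. Under the condition of Theorem~\ref{thm.main}(i) we have $n\ge\Hs\ge\log p$. The expected total is therefore $O(np^2\log p)$, which completes the proof of Theorem~\ref{thm.main}.

\end{document}
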